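\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\hG}{\widehat G}

\begin{document}

\title{An $\Omega(n^4/\log n)$ Mixing Time Bound for Symmetric $2\times2$ Walks
on Cost Matrices with Uniformly Random Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheduling heuristics for heterogeneous machines are often compared on random
cost matrices. Canon, El Sayah and H\'eam generate an $n\times m$ matrix by
drawing its row and column sums uniformly and then updating uniformly chosen
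$2\times2$ submatrices. Their experiments suggest that $O(nm\log^3(nm))$ updates
suffice. We disprove this estimate on the typical sums of their own generator.
Assume that the mean cost is at least one, that there are no min/max
constraints, and that $L=\min(n,m)$ is large. For any fixed $\eps>0$, with
probability at least $1-\eps$ over the sums, every symmetric update rule,
including the heat-bath rule, needs $\Omega(nmL^2/\log L)$ steps from most
initial matrices. For square matrices this is $\Omega(n^4/\log n)$. Every rule,
symmetric or not, needs $\Omega(nmL/\log L)$ steps from every initial matrix.
When the sums are constrained to lie within a factor $1/\lambda$ of their mean,
the same bounds hold with $L=\min(n,m,e^{1/\lambda})$, provided this number is
large.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A simulation study of scheduling heuristics can only be interpreted if the
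distribution of its instances is known. For $n$ tasks and $m$ unrelated
machines, an instance is a matrix $M$ of nonnegative integers, where $M(i,j)$ is
the time that machine $j$ spends on task $i$. Canon, El Sayah and
H\'eam~\cite{CSH} designed a generator for such matrices with a prescribed total
cost $N$. It draws the vector $\omu$ of row sums and the vector $\onu$ of column
sums uniformly. It then walks among the matrices with these sums, changing a
uniformly chosen $2\times2$ submatrix at each step. A symmetric ergodic walk
converges to the uniform distribution, so the guarantee on the output depends
only on walking long enough.

The required length is estimated in~\cite[Section~5.3]{CSH} from experiments on
sizes up to $40\times40$. The proposed bound is linear in $nm\log^3(nm)$, which
is almost the size of the output. It is easy to defeat this bound with
artificial sums (see Section~\ref{sec:related}), but the generator almost never
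draws those. The relevant question is whether the bound holds for the sums that
it does draw, possibly with a better update rule or a better initial matrix.

We answer this question negatively. Suppose that $N\ge nm$, that there are no
min/max constraints, and that $L=\min(n,m)$ is large. For all but an arbitrarily
small fixed fraction of the pairs $(\omu,\onu)$, every symmetric rule needs
\[
\Omega\!\left(nmL^2/\log L\right)
\]
steps from most initial matrices (Theorem~\ref{thm:main}). For $n=m$, the mixing
time is thus $\Omega(n^4/\log n)$ instead of $O(n^2\log^3n)$. Up to a logarithmic
factor, the walk needs at least as many steps as there are $2\times2$
submatrices. A weaker bound, $\Omega(nmL/\log L)$, holds for every initial matrix
and every rule, even one that depends on the history of the walk. Both bounds
extend to the constraints on the sums used in~\cite{CSH}, with $L$ limited by an
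exponential function of the width of these constraints.

The obstacle is a single cell, located in the second largest row and the second
largest column. The proof has three steps:
\begin{enumerate}
\item The sorted entries of a uniform vector of sums decrease like the logarithm
of their rank. Section~\ref{sec:vectors} states this as a deterministic
condition.
\item Under this condition, the expected cost of the cell is $\Omega(L)$ times the
mean cost. Yet only a fraction $O(1/s^2)$ of all cells have an expected cost
above $s$ times the mean. This is the core of the paper
(Section~\ref{sec:costs}). It rests on comparisons between expected costs that
hold for all row and column sums.
\item A step changes the large cell and the opposite corner of the submatrix by
the same amount, and that corner is usually small. The large cell therefore
crosses its range slowly (Section~\ref{sec:convergence}).
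\end{enumerate}
Section~\ref{sec:variants} treats larger submatrices, non-zero costs and
gamma-distributed sums.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}

Matrices of nonnegative integers with given sums are called contingency tables.
The walk with steps $\pm1$ is described by Diaconis and Gangolli~\cite{DGa}. Walks
with bounded steps slow down when the sums are scaled up~\cite{Win}. The
heat-bath chain of Dyer and Greenhill~\cite{DGr} addresses this by resampling the
submatrix uniformly, and it is the model for the faster chain of~\cite{CSH}. It
mixes in $O(m^2\log N)$ steps for two rows~\cite{DGr} and in polynomial time for
any constant number of rows~\cite{CDGJM}. If the entries are taken modulo a fixed
integer, the $\pm1$ walk on $n\times n$ tables mixes in $\Theta(n^2\log n)$
steps~\cite{NN}. An exact polynomial-time sampler for arbitrary sums has recently
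been announced~\cite{OAI}. Our bounds concern walks on uniformly chosen
submatrices, not the sampling problem itself.

Slow mixing is known for specially built instances. Bez\'akov\'a, Bhatnagar and
Randall~\cite{BBR} obtain exponential lower bounds by imposing bounds on the
cells. Fu, Qin and Wang~\cite{FQW} prove that the lazy swap chain on binary tables
always has spectral gap at least $\binom n2^{-1}\binom m2^{-1}$. They note that
this is attained when only two rows and two columns have non-zero sums. The same
example gives a worst-case bound $\Omega(n^2m^2)$ for integer tables, since the
walk must find the only submatrix that can change. For $n=m$, we show that typical
sums reach this bound up to a factor $\log n$. We know of no earlier lower bound
for the heat-bath chain with random sums.

Barvinok~\cite{Bar} discovered that a large row and a large column can produce a
very large entry where they meet. Dittmer, Lyu and Pak~\cite{DLP} proved a sharp
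phase transition of this kind for uniform tables whose sums take two values. This
phenomenon is the starting point of our argument. Lyu and Mukherjee~\cite{LM}
describe uniform tables with general sums when the maximum-entropy table has
bounded entries. These works compare the table with a matrix of independent
entries, at a cost exponential in $n+m$, which controls averages over large
blocks of cells. We need an estimate for one cell, and we use a different method.
Its main external ingredient is the log-concavity of the number of tables, which
comes from the theory of Lorentzian polynomials~\cite{BH,BLP}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spread of the Contingency Vectors}\label{sec:vectors}

Throughout, $n,m\ge2$ and $N\ge nm$. As in~\cite{CSH}, $H_{N,n}^{\alpha,\beta}$ is
the set of vectors of $n$ integers in $[\alpha,\beta]$ with sum $N$. Given
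$\lambda_r\in[0,1]$, the generator draws $\omu$ uniformly from this set with
\begin{equation}\label{eq:lambda}
\alpha=\lfloor\lambda_rN/n\rfloor,\qquad\beta=\lceil N/(\lambda_rn)\rceil.
\end{equation}
It draws $\onu$ in the same way, with $m$ and a parameter $\lambda_c$. We set
$1/0=\infty$, so $\lambda_r=\lambda_c=0$ is the unconstrained case. We always
renumber rows and columns so that $\omu$ and $\onu$ are non-increasing.

\begin{definition}\label{def:spread}
Let $\kappa\ge1$ and $1\le L\le n$. A non-increasing vector $\omu\in\mathbb N^n$
with sum $N$ is \emph{$(\kappa,L)$-spread} if, for all $1\le i\le i'\le n$,
\begin{align}
\tfrac nN\bigl(\omu(i)-\omu(i')\bigr)&\le\kappa\bigl(1+\ln(i'/i)\bigr),
\label{eq:up}\\
\ln(i'/i)&\le\kappa\Bigl(1+\tfrac nN\bigl(\omu(i)-\omu(i')\bigr)\Bigr)
\quad\text{if }i\ge n/L.\label{eq:low}
\end{align}
\end{definition}

The example to keep in mind is $\omu(i)\approx(N/n)\ln(n/i)$. The restriction
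$i\ge n/L$ allows the largest entries to be flattened by an upper bound $\beta$.

\begin{lemma}\label{lm:spread}
For every $\eps>0$ there are $\kappa$ and $L_0$ with the following property. If
$L_0\le L\le\min(n,N/n)$, $0\le\alpha\le N/(2n)$ and $\beta\ge(N/n)\ln L$, then a
uniform element of $H_{N,n}^{\alpha,\beta}$, once sorted, is $(\kappa,L)$-spread
with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
We may assume that $\beta$ is finite. Put $a=N/n$, $\ell=\ln L$ and
$B=\beta-\alpha+1\ge a(\ell-\frac12)$. Let $U_1,\dots,U_n$ be independent and
uniform on $(0,1)$. For $\tau>0$, set $\delta=e^{-B/\tau}$ and
\[
\xi_i=\alpha+\bigl\lfloor-\tau\ln\bigl(\delta+(1-\delta)U_i\bigr)\bigr\rfloor,
\qquad S_k=\xi_1+\dots+\xi_k.
\]
Then $\Prob(\xi_i=\alpha+x)$ is proportional to $e^{-x/\tau}$ for $0\le x<B$.
Hence, given $S_n=N$, the vector $\xi$ is uniform on $H_{N,n}^{\alpha,\beta}$.

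We first choose $\tau$. We have
$\E\xi_i-\alpha=(e^{1/\tau}-1)^{-1}-B(e^{B/\tau}-1)^{-1}$, and the first term lies
in $[\tau-\frac12,\tau]$. For $\tau=a/2$ this gives $\E\xi_i\le a$. For
$\tau=a(1+1/\ell)$ we have $B/\tau\ge\ell-2$, and so
\[
\E\xi_i\ge a+\frac a\ell-\frac12-\frac{2a(\ell-2)}{e^{\ell-2}-1}\ge a
\]
for large $L$, because $a\ge L$. We fix an intermediate $\tau$ with $\E\xi_i=a$.
It satisfies $a/2\le\tau\le2a$ and $\delta\le e^2/L$.

Next we bound the effect of the conditioning. Along any sequence of admissible
parameters with $L\to\infty$, the variable $(\xi_i-\alpha)/\tau$ has variance
tending to $1$ and a bounded third moment. Thus $S_k$ is asymptotically normal for
$n/3\le k\le n$. Its law is log-concave, as a convolution of log-concave laws.
Asymptotically normal log-concave laws on the integers whose variances tend to
infinity satisfy the uniform local limit theorem~\cite[Lemma~2]{Ben}. Since
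$\E S_n=N$ and $\sqrt3<2$, we get, for $L\ge L_0$,
\[
\max_x\Prob(S_k=x)\le2\,\Prob(S_n=N)\qquad(n/3\le k\le n).
\]
Split the $U_i$ into two halves of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. By this inequality, conditioning on $S_n=N$ at most doubles the
probability of an event that depends on one half only.

Let $A\ge6$. The $i$th smallest of $k$ independent uniform variables is below
$i/(Ak)$ with probability at most $\binom ki(i/(Ak))^i\le(e/A)^i$. It is above
$Ai/k$ with probability at most $e^{-Ai/8}$, by Chernoff's bound. Choose $A$ so
that these bounds, summed over $i\ge1$, total at most $\eps/4$. With conditional
probability at least $1-\eps$, none of these events occurs in either half. The
order statistics of the whole sample then satisfy
\begin{equation}\label{eq:order}
\frac{i}{3An}\le U_{(i)}\le\frac{3Ai}{n}\qquad(1\le i\le n).
\end{equation}
For the lower bound, one half contains at least $i/2$ of the $i$ smallest values.
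The upper bound follows from either half if $i\le n/3$, and is trivial otherwise.

Finally, $\omu(i)-\omu(i')$ differs by at most $1$ from $\tau\ln R$, where
\[
R=\frac{\delta+(1-\delta)U_{(i')}}{\delta+(1-\delta)U_{(i)}}
\le\frac{U_{(i')}}{U_{(i)}}\le9A^2\,\frac{i'}i.
\]
If $i\ge n/L$, then $\delta\le e^2i/n$, so
$R\ge U_{(i')}/(\delta+U_{(i)})\ge i'/(3A(e^2+3A)i)$. As $a/2\le\tau\le2a$, these
bounds give \eqref{eq:up} and \eqref{eq:low} with $\kappa$ depending only on $A$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large Costs in a Uniform Contingency Table}\label{sec:costs}

Fix $\omu$ and $\onu$. Let $\Omega$ be the set of nonnegative integer matrices with
these sums, and let $X$ be uniform on $\Omega$. We measure costs in units of the
mean cost $\rho=N/(nm)\ge1$:
\[
Y(i,j)=\frac{X(i,j)+1}{\rho},\qquad w(i,j)=\E Y(i,j).
\]

\begin{theorem}\label{thm:costs}
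For every $\kappa\ge1$ there are $c_0>0$ and $L_0$ with the following property.
Suppose that $N\ge nm$, that $L_0\le L\le\min(n,m)$, and that $\omu$ and $\onu$ are
$(\kappa,L)$-spread. Put $C_0=(33\kappa)^2$. Then:
\begin{enumerate}
\item for every $s>0$, at most $C_0nm/s^2$ cells satisfy $w(i,j)\ge s$;
\item $w(2,2)\ge c_0L$.
\end{enumerate}
\end{theorem}

For comparison, \eqref{eq:up} shows that all entries of the proportional matrix
$\omu(i)\onu(j)/N$ are $O(\rho\ln n\ln m)$. We derive the theorem at the end of the
section from Lemmas~\ref{lm:product} and~\ref{lm:scale}, after three lemmas that
hold for arbitrary sums.

\subsection{Comparing Expected Costs}

The first lemma says that a cost is rarely much smaller or much larger than its
mean. The way it is deduced from log-concavity is classical in reliability
theory~\cite{BP}.

\begin{lemma}\label{lm:one}
For every cell, every $s>0$ and every integer $p\ge1$,
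\[
\Prob(Y(i,j)\le s)\le s/w(i,j)\qquad\text{and}\qquad
\E Y(i,j)^p\le p!\,w(i,j)^p.
\]
\end{lemma}

\begin{proof}
Let $\phi(k)=\Prob(X(i,j)\ge k)$. Subtracting $k$ from the cell shows that
$|\Omega|\phi(k)$ is the number of tables with sums $\omu-ke_i$ and $\onu-ke_j$,
where $e_i,e_j$ are unit vectors. This is the coefficient of
$(z_j/x_i)^k\prod_ax_a^{\omu(a)}\prod_bz_b^{nN-\onu(b)}$ in
\[
\prod_{a=1}^n\prod_{b=1}^m\sum_{l=0}^Nx_a^lz_b^{N-l}.
\]
This polynomial is denormalized Lorentzian~\cite[Section~4.3]{BLP}. The
coefficients $c_\gamma$ of such a polynomial satisfy
$c_\gamma^2\ge c_{\gamma+e-e'}\,c_{\gamma-e+e'}$ for all unit vectors
$e,e'$~\cite[Proposition~4.4]{BH}. So $\phi$ is log-concave. It is also
non-increasing with $\phi(0)=1$, and therefore $\phi(k+l)\le\phi(k)\phi(l)$.

Put $y=\sum_{k\ge0}\phi(k)=\rho\,w(i,j)$. Splitting this sum at $k$ gives
$y\le k+\phi(k)y$, that is, $\Prob(X(i,j)+1\le k)\le k/y$. Taking
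$k=\lfloor\rho s\rfloor$ proves the first claim. The second follows from
\[
\frac{\E(X(i,j)+1)^p}{p!}\le\E\binom{X(i,j)+p}{p}
=\sum_{k_1,\dots,k_p\ge0}\phi(k_1+\dots+k_p)\le y^p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:mono}
The quantity $w(i,j)$ is non-increasing in $i$ and in $j$.
\end{lemma}

\begin{proof}
Let $i<i'$ and condition on all other rows. This fixes $s_l=X(i,l)+X(i',l)$ for
each column $l$. For $0\le k\le s_j$, the conditional probability of $X(i,j)=k$ is
proportional to the coefficient of $z^{\omu(i)-k}$ in
$\prod_{l\ne j}(1+z+\dots+z^{s_l})$. The coefficients of this product are symmetric
and unimodal about $(\omu(i)+\omu(i')-s_j)/2$. Put
$b=(\omu(i)-\omu(i'))/2\ge0$. For $x\ge0$, the values $k=s_j/2+x$ and $k=s_j/2-x$
give exponents at distances $|b-x|$ and $b+x$ from this center. The first value is
thus at least as likely as the second. So the conditional mean of $X(i,j)$ is at
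least $s_j/2$, and that of $X(i',j)$ is at most $s_j/2$. Columns are treated in the
same way.
\end{proof}

Write $u_i=w(i,1)$ and $v_j=w(1,j)$. These numbers determine every $w(i,j)$ up to a
factor $4$, and almost exactly when $u_i$ and $v_j$ are far apart.

\begin{lemma}\label{lm:min}
For all $i$ and $j$,
\begin{gather}
\tfrac14\min(u_i,v_j)\le w(i,j)\le\min(u_i,v_j),\label{eq:min}\\
v_j-w(i,j)\le4\,v_j^{5/3}u_i^{-2/3}.\label{eq:sat}
\end{gather}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:min} is Lemma~\ref{lm:mono}. Let $i,j\ge2$ and
$k\in\mathbb N$. Adding
$\left(\begin{smallmatrix}k&-k\\-k&k\end{smallmatrix}\right)$ on rows $1,i$ and
columns $1,j$ maps the tables with $X(i,1)\ge k$ and $X(1,j)\ge k$ injectively to
tables with $X(i,j)\ge k$. Summing over $k$ gives
\[
w(i,j)\ge\E\min\bigl(Y(i,1),Y(1,j)\bigr).
\]
This inequality is trivial if $i=1$ or $j=1$. With $z=\min(u_i,v_j)$,
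Lemma~\ref{lm:one} bounds its right side from below by
$\int_0^{z/2}(1-2s/z)\,ds=z/4$. The same inequality, and Lemma~\ref{lm:one} with
$p=5$, give
\[
v_j-w(i,j)\le\int_0^\infty\Prob\bigl(Y(i,1)\le s<Y(1,j)\bigr)\,ds
\le\int_0^\infty\min\Bigl(\frac s{u_i},\frac{120\,v_j^5}{s^5}\Bigr)ds.
\]
The last integral equals $\frac34\,120^{1/3}v_j^{5/3}u_i^{-2/3}$, and
$\frac34\,120^{1/3}<4$.
\end{proof}

\subsection{Counting Rows and Columns at Each Scale}

We now assume that $\omu$ and $\onu$ are $(\kappa,L)$-spread, with $L\le\min(n,m)$.
Every statement below also holds with rows and columns exchanged. For $s>0$, define
\[
F(s)=\frac{|\{i:u_i\ge s\}|}n,\quad G(s)=\frac{|\{j:v_j\ge s\}|}m,\quad
f(s)=sF(s),\quad g(s)=sG(s).
\]
The functions $F$ and $G$ are non-increasing, left-continuous step functions, so
the maxima taken below are attained. The sums enter through the row averages
\[
r_i=\frac1m\sum_jw(i,j)=\frac nN\,\omu(i)+\frac1\rho,
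\]
whose differences $r_i-r_{i'}$ are those of Definition~\ref{def:spread}. Note that
$r_n\le2$.

\begin{lemma}\label{lm:product}
For all $s>0$, we have $f(s)g(s)\le C_0$.
\end{lemma}

\begin{proof}
Let $s$ maximize $fg$. Put $i=nF(s)\ge1$ and $i'=nF(s/8)+1$. By \eqref{eq:min}, each
of the $mG(s)$ columns with $v_j\ge s$ has $w(i,j)\ge s/4$.

If $i'\le n$, these columns also have $w(i',j)<s/8$. The other columns contribute
nonnegative terms to $r_i-r_{i'}$, by Lemma~\ref{lm:mono}. Hence
$g(s)/8\le r_i-r_{i'}\le\kappa(1+\ln(i'/i))$, where $i'\le2nF(s/8)$. If $i'=n+1$, then
$F(s/8)=1$ and $g(s)/4\le r_i\le2+\kappa(1+\ln(n/i))$. In both cases,
\[
g(s)\le8\kappa\Bigl(2+\ln\frac{F(s/8)}{F(s)}\Bigr).
\]
We add the transposed inequality. The choice of $s$ gives
$F(s/8)G(s/8)\le64F(s)G(s)$, and therefore
\[
2\sqrt{f(s)g(s)}\le f(s)+g(s)\le8\kappa(4+\ln64)\le66\kappa.\qedhere
\]
\end{proof}

For the lower bound on $w(2,2)$, we need a converse: if $g$ is small around some
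scale, then $F$ changes little there. Put $\hF=\max(F,1/L)$, $\hG=\max(G,1/L)$ and
\[
\bar g(s)=\frac sm\sum_j\min(1,v_j/s)^{5/3}
=\frac53\int_0^1g(zs)\,z^{-1/3}\,dz.
\]
Define $\bar f$ from $f$ by the same integral, and let $K=2e^{2\kappa}$.

\begin{lemma}\label{lm:growth}
For $s>0$ and $R\ge1$, we have
$\hF(s)\le2\exp\bigl(\kappa+4\kappa R\,\bar g(s)\bigr)\hF(Rs)$. In particular, if
$4R\,\bar g(s)\le1$, then $\hF(s)\le K\hF(Rs)$.
\end{lemma}

\begin{proof}
Put $i=\lfloor n\hF(Rs)\rfloor+1$ and $i'=nF(s)$. Since $n/L\ge1$, we have
$n/L<i\le2n\hF(Rs)$. If $i'<i$, the claim is immediate. Otherwise $\hF(s)=i'/n$,
$u_i<Rs$ and $u_{i'}\ge s$. For a column with $v_j\ge s$, we use
$w(i,j)-w(i',j)\le Rs$. For any other column, \eqref{eq:min} and \eqref{eq:sat} give
\[
w(i,j)-w(i',j)\le v_j-w(i',j)\le4s(v_j/s)^{5/3}.
\]
Thus $r_i-r_{i'}\le4R\,\bar g(s)$, and \eqref{eq:low} yields the claim.
\end{proof}

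\begin{lemma}\label{lm:scale}
Let $h(s)=\max\bigl(f(s),g(s),s/L\bigr)$. There is $\eta\in(0,1)$, depending only on
$\kappa$, such that $h(s)>\eta$ for all $s\ge1$.
\end{lemma}

\begin{proof}
Note that $h(s)/s=\max(\hF(s),\hG(s))$ is non-increasing. Put $Q=2K$ and
$C_1=(100Q)^5C_0^3$. Suppose that $h(s_0)\le\eta$ for some $s_0\ge1$, where $\eta<1$
is chosen below. We show that this property passes to smaller scales, until it
contradicts \eqref{eq:low}.

\medskip\noindent\emph{Step 1: $h\le C_1$ on $(0,s_0]$.}
Let $\Lambda$ be the maximum of $h$ on this interval, attained at $s$, and suppose
that $\Lambda>C_1$. As $s/L\le h(s_0)<1$, we may assume by symmetry that
$g(s)=\Lambda$. For $0<z\le1$ we then have $g(zs)\ge z\Lambda$. By
Lemma~\ref{lm:product},
\[
f(zs)\le\min\Bigl(\Lambda,\frac{C_0}{z\Lambda}\Bigr)
\le\Lambda^{2/5}\Bigl(\frac{C_0}{z\Lambda}\Bigr)^{3/5}.
\]
Integration gives $\bar f(s)\le25\,C_0^{3/5}\Lambda^{-1/5}\le1/(4Q)$. Apply the
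transposed Lemma~\ref{lm:growth} with $R=\min(Q,s_0/s)$. It gives
$h(Rs)\ge Rs\,\hG(Rs)\ge R\Lambda/K$. If $R=Q$, then $h(Rs)\ge2\Lambda$, which
contradicts the definition of $\Lambda$. Otherwise $h(s_0)\ge\Lambda/K>1$, which is
also impossible.

\medskip\noindent\emph{Step 2: $h(s_0/Q)\le\eta$.}
By Step~1, $\bar f$ and $\bar g$ are at most $5C_1/2$ on $(0,s_0]$.
Lemma~\ref{lm:growth} and its transpose, with $R=2$, give $h(s/2)\le2^dh(s)$ for
all $s\le s_0$, where $d\ge1$ depends only on $\kappa$. Given $x\le s_0$, choose
$k\ge0$ with $2^{-k}s_0\le x<2^{1-k}s_0$. Then
\[
h(x)\le2h(2^{-k}s_0)\le2\eta\,(2s_0/x)^d.
\]
It follows that $\bar f(s_0/Q)$ and $\bar g(s_0/Q)$ are both at most
\[
\frac53\int_0^1\min\bigl(C_1,\,2\eta(2Q/z)^d\bigr)\,z^{-1/3}\,dz.
\]
This expression depends only on $\kappa$ and $\eta$, and it tends to $0$ with $\eta$
by dominated convergence. Fix $\eta<1/(KQ)$ such that it is at most $1/(4Q)$.
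Lemma~\ref{lm:growth} and its transpose, with $R=Q$, now give
$h(s_0/Q)\le(K/Q)h(s_0)\le\eta$.

\medskip\noindent\emph{Step 3: contradiction.}
Repeating Steps~1 and~2, we reach some $s\in[1/Q,1)$ with $h(s)\le\eta$. Hence
$\hF(1)\le\hF(s)\le Q\eta<1/K$. Put $i=\lfloor n\hF(1)\rfloor+1$. Then
$n/L<i\le2n\hF(1)<ne^{-2\kappa}$. On the other hand, $r_i-r_n\le r_i\le u_i<1$, so
\eqref{eq:low} gives $\ln(n/i)\le2\kappa$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
By \eqref{eq:min}, at most $nmF(s)G(s)$ cells have $w(i,j)\ge s$. The first
statement thus follows from Lemma~\ref{lm:product}.

For the second, assume by symmetry that $u_2\le v_2$, so that $w(2,2)\ge u_2/4$.
Since $w(2,j)\le\min(u_2,v_j)$, condition \eqref{eq:up} gives
\[
\int_{u_2}^\infty g(s)\,\frac{ds}s=\frac1m\sum_j\max(v_j-u_2,0)
\le r_1-r_2\le2\kappa.
\]
Put $z=\max(1,u_2)$. There is therefore some $s\in(z,ze^{3\kappa/\eta}]$ with
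$g(s)\le\eta$. As $s>u_2$, we also have $f(s)\le s/n\le s/L$. Lemma~\ref{lm:scale}
then forces $s/L>\eta$, so $z>\eta e^{-3\kappa/\eta}L$. For large $L$ this exceeds
$1$, and hence $z=u_2$. We take $c_0=\eta e^{-3\kappa/\eta}/4$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Slow Convergence of the Markov Chains}\label{sec:convergence}

A \emph{$2\times2$ walk} is a random sequence $M_0,M_1,\dots$ in $\Omega$ of the
following form. At each step, a set $S$ of four cells is drawn by choosing two rows
and two columns uniformly, independently of the past. The matrix $M_{t+1}$ agrees
with $M_t$ outside $S$. The rule that selects the new values is arbitrary. The walk
is \emph{symmetric} if $M_{t+1}$ is drawn from $P_S(M_t,\cdot)$, where each $P_S$ is
a fixed symmetric stochastic matrix on $\Omega$.

The chain with steps $\pm1$ of~\cite[Section~4.2]{CSH} is symmetric. So is the
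heat-bath chain, which draws the amount to be moved uniformly among all feasible
values.\footnote{If the amount in~\cite[Section~4.3]{CSH} is instead drawn among
the positive feasible values for a randomly chosen direction, the chain need not be
symmetric. The first statement of Theorem~\ref{thm:main} still applies to it.} Let
$d_t(M)$ be the total variation distance between the uniform distribution and the
law of $M_t$ when $M_0=M$. The mixing time is the least $t$ with
$\max_Md_t(M)\le1/4$; see~\cite{LPW} for background.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are $c>0$ and $L_0$ with the following property. Let
$N\ge nm$, let $\omu$ and $\onu$ be drawn uniformly under the constraints
\eqref{eq:lambda}, and assume that
\[
L=\min\bigl(n,\,m,\,e^{1/\lambda_r},\,e^{1/\lambda_c}\bigr)\ge L_0.
\]
With probability at least $1-\eps$, both statements below hold on the set $\Omega$
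of all nonnegative integer matrices with these sums.
\begin{enumerate}
\item For every $2\times2$ walk and every $t\le c\,nmL/\ln L$, we have
$d_t(M)\ge1-\eps$ for all $M\in\Omega$.
\item For every symmetric $2\times2$ walk and every $t\le c\,nmL^2/\ln L$, we have
$d_t(M)\ge1-\eps$ for at least a fraction $1-\eps$ of the matrices $M\in\Omega$.
The spectral gap of the walk is at most $\ln L/(c\,nmL^2)$.
\end{enumerate}
\end{theorem}

The proof combines Theorem~\ref{thm:costs} with Lemma~\ref{lm:far} below.

\subsection{A Slowly Changing Measure}

We monitor the measure $Z(M)=(M(2,2)+1)/\rho$. Write $Z_t=Z(M_t)$ and $W=w(2,2)$.
Under the uniform distribution, $Z$ is spread over a range of order $W$. A walk
cannot have converged before $Z$ has moved that far.

\begin{lemma}\label{lm:far}
Let $0<\theta\le1$ and $W\ge1/\theta$. For every real $z$,
\begin{equation}\label{eq:anti}
\Prob\bigl(|Z(X)-z|\le\theta W\bigr)\le3\sqrt{3\theta}.
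\end{equation}
If a walk started at $M$ satisfies $\E|Z_t-Z_0|\le\theta^2W$, then
$d_t(M)\ge1-7\sqrt\theta$.
\end{lemma}

\begin{proof}
Condition on the cells outside $\{1,2\}\times\{1,2\}$. Then $X(2,2)$ is uniform on a
set of $k$ consecutive integers, where $k$ depends only on those cells and
$k\ge\rho\min(Y(1,1),Y(2,2))$. Since $w(1,1)\ge W$, Lemma~\ref{lm:one} gives
$\Prob(k\le x\rho W)\le2x$ for all $x>0$. The event in \eqref{eq:anti} allows at most
$2\theta\rho W+1\le3\theta\rho W$ values of $X(2,2)$. Its probability is thus at most
$2x+3\theta/x$, and we take $x=\sqrt{3\theta}$.

By Markov's inequality, $|Z_t-Z(M)|\le\theta W$ with probability at least
$1-\theta$. Comparing with \eqref{eq:anti} gives
$d_t(M)\ge1-\theta-3\sqrt{3\theta}\ge1-7\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\lambda_r,\lambda_c\le1/\ln L$, $N/n\ge m\ge L$ and $N/m\ge n\ge L$. So
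Lemma~\ref{lm:spread}, with $\eps/2$, applies to both vectors. With probability at
least $1-\eps$ they are both $(\kappa,L)$-spread, and we fix such a pair. Put
$\theta=(\eps/7)^2$. By Theorem~\ref{thm:costs}, $W\ge c_0L\ge1/\theta$ if $L_0$ is
large enough. Below, $C$ denotes constants that depend only on $\eps$.

The measure $Z$ can change only if $S=\{2,i\}\times\{2,j\}$ for some $i,j\ne2$. Each
such set is drawn with probability $\binom n2^{-1}\binom m2^{-1}\le16/(nm)^2$. The
cells $(2,2)$ and $(i,j)$ then change by the same amount.

\medskip\noindent\emph{Statement 1.}
In such a step, the cell $(2,2)$ decreases by at most $M_t(i,j)$ or increases by at
most $\min(M_t(2,j),M_t(i,2))$. Summing over $i$ and $j$ gives
\[
\E|Z_{t+1}-Z_t|\le\frac{16\bigl(N+\min(n\omu(2),m\onu(2))\bigr)}{\rho\,(nm)^2}
=\frac{16}{nm}\Bigl(1+\min\bigl(\tfrac nN\omu(2),\tfrac mN\onu(2)\bigr)\Bigr).
\]
By \eqref{eq:up}, $\frac nN\omu(2)\le1+\kappa(1+\ln n)$. By \eqref{eq:lambda},
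$\frac nN\omu(2)\le1+1/\lambda_r$. The analogous bounds hold for $\onu$, so the
minimum is at most $C\ln L$. Therefore $\E|Z_t-Z_0|\le Ct\ln L/(nm)$ from every
initial matrix. This is at most $\theta^2W$ when $t\le c\,nmL/\ln L$ and $c$ is
small. Lemma~\ref{lm:far} concludes.

\medskip\noindent\emph{Statement 2.}
Let $M_0$ be uniform. Given $S$, the matrix $M_1$ is uniform too, because $P_S$ is
symmetric. For nonnegative numbers, $(x-y)^2\le x^2+y^2$. So Lemma~\ref{lm:one}
gives, for every cell $(a,b)$,
\begin{equation}\label{eq:cell}
\E\Bigl[\Bigl(\frac{M_1(a,b)-M_0(a,b)}{\rho}\Bigr)^2\Bigm|S\Bigr]
\le2\,\E Y(a,b)^2\le4\,w(a,b)^2.
\end{equation}
For $S=\{2,i\}\times\{2,j\}$, we may apply this to either $(2,2)$ or $(i,j)$. This
gives $\E[(Z_1-Z_0)^2\mid S]\le4\min(W,w(i,j))^2$. By the first statement of
Theorem~\ref{thm:costs},
\begin{equation}\label{eq:sum}
\sum_{i,j}\min(W,w(i,j))^2=\int_0^W2s\,\bigl|\{(i,j):w(i,j)\ge s\}\bigr|\,ds
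\le nm\,(1+2C_0\ln W).
\end{equation}
Hence $\E(Z_1-Z_0)^2\le C\ln W/(nm)$.

The transition matrix $P$ of the walk is symmetric, and $1-x^t\le t(1-x)$ for
$x\in[-1,1]$. With the inner product of the uniform distribution, we obtain the
standard inequality (see~\cite{Ball})
\[
\E(Z_t-Z_0)^2=2\langle Z,(I-P^t)Z\rangle\le2t\langle Z,(I-P)Z\rangle
=t\,\E(Z_1-Z_0)^2.
\]
By the inequalities of Jensen and Markov, the fraction of initial matrices from
which $\E|Z_t-Z_0|>\theta^2W$ is at most
\[
\frac{\E(Z_t-Z_0)^2}{\theta^4W^2}\le\frac{Ct\ln W}{nmW^2}\le\frac{Ct\ln L}{nmL^2}.
\]
The last step uses $W\ge c_0L$ and the fact that $x^{-2}\ln x$ decreases for
$x\ge2$. For $t\le c\,nmL^2/\ln L$ with $c$ small, this fraction is at most $\eps$.
Lemma~\ref{lm:far} applies to all other initial matrices.

Finally, $3\sqrt{3\theta}\le3/4$, so \eqref{eq:anti} with $z=W$ gives
$\operatorname{Var}Z(X)\ge\theta^2W^2/4$. The spectral gap is at most
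$\langle Z,(I-P)Z\rangle/\operatorname{Var}Z(X)\le C\ln L/(nmL^2)$.
\end{proof}

\subsection{Comparison with the Experimental Estimate}

For $n=m$ and unconstrained sums, Theorem~\ref{thm:main} gives a mixing time of
order at least $n^4/\ln n$. The estimate of~\cite{CSH} is of order $n^2\ln^3(n^2)$.
The ratio of these two expressions is $n^2/(8\ln^4n)$. It stays between $0.4$ and
$1.1$ for $5\le n\le40$, the range of the experiments, and it exceeds $50$ for
$n=1\,000$. The two growth rates are therefore hard to distinguish at the sizes that
were tested.

Loose constraints on the sums do not restore the estimate. For $n=m$, a mixing time
$O(n^2\log^3n)$ on typical sums requires $L^2/\ln L=O(\ln^3n)$, and hence
\[
\max(\lambda_r,\lambda_c)\ge\frac{2/3-o(1)}{\ln\ln n}.
\]

\subsection{Variants of the Generator}\label{sec:variants}

A natural remedy is to update more cells at once. Define symmetric $p\times q$ walks
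as above, with $p$ rows and $q$ columns drawn uniformly at each step.

\begin{theorem}\label{thm:blocks}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\eps$,
the following holds for all $2\le p\le n$ and $2\le q\le m$. For every symmetric
$p\times q$ walk and every
\[
t\le c\,nm\max\Bigl(\frac{L^2}{(pq)^3\ln L},\ \frac{L}{pq\min(p,q)\ln(nm)}\Bigr),
\]
we have $d_t(M)\ge1-\eps$ for at least a fraction $1-\eps$ of the matrices
$M\in\Omega$. Here $c>0$ depends only on $\eps$.
\end{theorem}

\begin{proof}
We keep the setting of the previous proof, with $M_0$ uniform. Suppose that $S$
contains $(2,2)$, and let $S'$ be the set of its cells outside row $2$ and column
$2$. As the sums are preserved, the change of $(2,2)$ equals the total change on
$S'$. By \eqref{eq:cell} and the inequalities of Minkowski and Cauchy--Schwarz,
\[
\E[(Z_1-Z_0)^2\mid S]\le4\min\Bigl(W,\sum_{S'}w(i,j)\Bigr)^2
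\le4pq\sum_{S'}\min(W,w(i,j))^2.
\]
For given $i,j\ne2$, the set $S$ contains both $(2,2)$ and $(i,j)$ with probability
at most $(pq)^2/(nm)^2$. Thus \eqref{eq:sum} gives
$\E(Z_1-Z_0)^2\le C(pq)^3\ln W/(nm)$, and the first range of $t$ follows as before.

For the second range, note that $(2,2)$ increases by at most the total of the other
cells of $S$ in row $2$. The same holds for column $2$. Since $\E Z_1=\E Z_0$,
\[
\E|Z_1-Z_0|=2\,\E\max(Z_1-Z_0,0)
\le\frac{2pq}{\rho\,nm}\min\Bigl(\frac{q\,\omu(2)}m,\frac{p\,\onu(2)}n\Bigr)
\le\frac{Cpq\min(p,q)\ln(nm)}{nm}.
\]
By stationarity, $\E|Z_t-Z_0|\le t\,\E|Z_1-Z_0|$. In the second range, this is at
most $\eps\theta^2W$ if $c$ is small. Markov's inequality and Lemma~\ref{lm:far}
conclude.
\end{proof}

For square matrices with unconstrained sums, submatrices of any fixed size thus
still require $\Omega(n^4/\log n)$ steps. Resampling two whole rows requires
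$\Omega(n^2/\log n)$ steps, each of which involves $2n$ cells.

\paragraph{Non-zero costs.}
Section~6 of~\cite{CSH} requires every cost to be at least $1$, and raises $\alpha$
to $m$ for the rows and to $n$ for the columns when necessary. Both theorems remain
true in this setting if $N\ge2nm$. Subtract $1$ from every cell. The new total
$N'=N-nm$ is at least $nm$ and at least $N/2$. The new bounds on the row sums
satisfy $\alpha'\le N'/(2n)$ and $\ln L\le n\beta'/N'\le2(1+1/\lambda_r)$, and
likewise for the columns. The proofs use nothing else about \eqref{eq:lambda}.

\paragraph{Gamma-distributed sums.}
The shuffling method of~\cite{CP} uses sums proportional to independent gamma
variables $\gamma_i$. Suppose that the row sums are the numbers
$N\gamma_i/\sum_k\gamma_k$, rounded up or down so that their total is $N\ge nm$, and
similarly for the columns. Both theorems then hold with $L=\min(n,m)$, and with
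constants that also depend on the two shape parameters. Indeed, take the scale to be
$1$ and write $\gamma_i=\psi(-\ln U_i)$, where $\psi$ is the inverse of
$x\mapsto-\ln\Prob(\gamma_i>x)$. The hazard rate of the gamma law tends to $1$, so
\[
\tfrac12(x-x')-C\le\psi(x)-\psi(x')\le2(x-x')+C\qquad(x\ge x'\ge0).
\]
Together with \eqref{eq:order} and the law of large numbers for $\sum_k\gamma_k$,
this gives the conclusion of Lemma~\ref{lm:spread}. The bounds thus hold for any
fixed positive coefficient of variation of the gamma laws, however small.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Uniformly drawn sums force a few costs to be very large, and a walk on uniformly
chosen small submatrices changes these costs slowly. For unconstrained square
matrices with mean cost at least one, every symmetric $2\times2$ walk therefore has
mixing time $\Omega(n^4/\log n)$ on typical sums. No choice of update rule or of
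fixed initial matrix brings the number of steps below order $n^3/\log n$.

We have not proved a matching upper bound, and our constants are too small to give
useful step counts at practical sizes. For a specific initial matrix, such as the
proportional one, only the weaker of our two bounds is established. We also do not
cover upper bounds on individual costs, which can remove the large cells. Finally,
the proof suggests drawing the largest rows and columns more often than the others.
This keeps the chain symmetric, since the sums are fixed, and our lower bounds do
not apply to it. Whether it yields an almost linear mixing time is open.

\begin{thebibliography}{99}

\bibitem{CSH} L.-C. Canon, M. El Sayah, and P.-C. H\'eam, ``A Markov chain Monte
Carlo approach to cost matrix generation for scheduling performance evaluation,''
arXiv:1803.08121, 2018.

\bibitem{DGa} P. Diaconis and A. Gangolli, ``Rectangular arrays with fixed
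margins,'' in \emph{Discrete Probability and Algorithms}. Springer, 1995.

\bibitem{Win} T. Windisch, ``Rapid mixing and Markov bases,'' arXiv:1505.03018,
2015.

\bibitem{DGr} M. Dyer and C. Greenhill, ``Polynomial-time counting and sampling of
two-rowed contingency tables,'' \emph{Theoret. Comput. Sci.}, vol.~246, 2000.

\bibitem{CDGJM} M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum, and R. Martin,
``Rapidly mixing Markov chains for sampling contingency tables with a constant
number of rows,'' \emph{SIAM J. Comput.}, vol.~36, 2006.

\bibitem{NN} E. Nestoridi and O. Nguyen, ``On the mixing time of the
Diaconis--Gangolli random walk on contingency tables over
$\mathbb Z/q\mathbb Z$,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
vol.~56, 2020.

\bibitem{OAI} OpenAI, ``Exact uniform sampling of contingency tables with arbitrary
margins,'' preprint, \texttt{github.com/openai/math}, 2026.

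\bibitem{BBR} I. Bez\'akov\'a, N. Bhatnagar, and D. Randall, ``On the
Diaconis--Gangolli Markov chain for sampling contingency tables with cell-bounded
entries,'' \emph{J. Comb. Optim.}, vol.~22, 2011.

\bibitem{FQW} W. Fu, Q. Qin, and G. Wang, ``Spectral gap for the binary
fixed-margin swap chain,'' arXiv:2606.22636, 2026.

\bibitem{Bar} A. Barvinok, ``What does a random contingency table look like?''
\emph{Combin. Probab. Comput.}, vol.~19, 2010.

\bibitem{DLP} S. Dittmer, H. Lyu, and I. Pak, ``Phase transition in random
contingency tables with non-uniform margins,'' \emph{Trans. Amer. Math. Soc.},
vol.~373, 2020.

\bibitem{LM} H. Lyu and S. Mukherjee, ``Large random matrices with given margins,''
arXiv:2407.14942, 2024.

\bibitem{BH} P. Br\"and\'en and J. Huh, ``Lorentzian polynomials,'' \emph{Ann. of
Math.}, vol.~192, 2020.

\bibitem{BLP} P. Br\"and\'en, J. Leake, and I. Pak, ``Lower bounds for contingency
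tables via Lorentzian polynomials,'' arXiv:2008.05907, 2020.

\bibitem{Ben} E. A. Bender, ``Central and local limit theorems applied to asymptotic
enumeration,'' \emph{J. Combin. Theory Ser. A}, vol.~15, 1973.

\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability
and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{LPW} D. A. Levin, Y. Peres, and E. L. Wilmer, \emph{Markov Chains and
Mixing Times}. American Mathematical Society, 2009.

\bibitem{Ball} K. Ball, ``Markov chains, Riesz transforms and Lipschitz maps,''
\emph{Geom. Funct. Anal.}, vol.~2, 1992.

\bibitem{CP} L.-C. Canon and L. Philippe, ``On the heterogeneity bias of cost
matrices for assessing scheduling algorithms,'' \emph{IEEE Trans. Parallel Distrib.
Syst.}, vol.~28, 2017.

\end{thebibliography}

\appendix
\section{Notation}

Table~\ref{tab:notation} collects the main symbols.

\begin{table}[h]
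\centering
\begin{tabular}{rl}
\toprule
Symbol & Meaning\\
\midrule
$n$, $m$ & Numbers of tasks and of machines\\
$N$, $\rho$ & Total cost and mean cost $N/(nm)\ge1$\\
$\omu$, $\onu$ & Row and column sums, in non-increasing order\\
$\lambda_r$, $\lambda_c$ & Parameters of the constraints \eqref{eq:lambda}\\
$\kappa$, $L$ & Parameters of Definition~\ref{def:spread}\\
\midrule
$\Omega$, $X$ & Set of tables with sums $\omu,\onu$, and a uniform element of it\\
$Y(i,j)$, $w(i,j)$ & Normalized cost $(X(i,j)+1)/\rho$ and its expectation\\
$u_i$, $v_j$, $r_i$ & $w(i,1)$, $w(1,j)$, and the average of $w$ on row $i$\\
$F(s)$, $G(s)$ & Fractions of rows with $u_i\ge s$ and of columns with $v_j\ge s$\\
\midrule
$Z$, $W$ & Normalized cost of the cell $(2,2)$ and its expectation\\
$d_t(M)$ & Distance to the uniform distribution after $t$ steps from $M$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
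\end{table}

\end{document}
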